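\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\card}[1]{\left| #1 \right|}
\newcommand{\Mbot}{\textup{\textbf{Multi\_Bot}}}
\newcommand{\Lbot}{\textup{\textbf{Limited\_Bot}}}
\newcommand{\Mmode}{\textup{\textbf{Multi\_Mode}}}
\newcommand{\Tests}{\textup{\textbf{Tests}}}
\newcommand{\alg}{\textup{\textsc{Median-round}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\PNP}{\mathsf{P}=\mathsf{NP}}

\title{Ratio 3 Is Optimal for Job Scheduling with Reconfigurable Resources and Throughput Limits Unless $\PNP$}
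\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the \Mbot\ problem of Berg\'e, Chaikovskaia, Gayon and Quilliot, identical resources are regrouped in every period into teams of size at most $P$, and given demands must be met with as small a fleet as possible. We determine the approximability of this problem when the production of each job type is also subject to a limit that depends on the period. If the optimum fleet has size $H^*\ge 1$, our polynomial-time algorithm uses at most $2H^*+\min(P,H^*)-1$ resources, so its ratio is at most $3-1/P$. Unless $\PNP$, no constant ratio below $3$ is possible for unrestricted $P$, even if all limits are $0$, $1$ or $\infty$. Under the Unique Games Conjecture, a proof of which was announced in 2026, the guarantee cannot be lowered by a single resource: for every fixed $P$ and every fixed positive multiple $h$ of $P$, it is NP-hard to distinguish $H^*\le h$ from $H^*\ge 2h+P-1$. The threshold $3$ also holds for a multi-mode load balancing problem which contains both makespan minimization on unrelated machines and the decision version of the Santa Claus problem.
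\end{abstract}

\section{Introduction}

A fleet of reconfigurable robots can be small because the same robots serve different products at different times. They assemble to lift a pallet in one period and separate to carry boxes in the next~\cite{CGM22}. The rest of a warehouse is less flexible. A dock handles a bounded number of loads per period, a supplier delivers on certain days only, and a downstream line absorbs a product at its own pace. The size of the fleet then depends on how much of each product can be handled in each period.

Berg\'e, Chaikovskaia, Gayon and Quilliot~\cite{BCGQ24} study fleet sizing without such restrictions, under the name \Mbot. There are $K$ job types and $T$ periods. In one period, a team of $p\le P$ resources produces $c_{pk}$ units of type $k$, and the teams are formed anew in every period. One asks for the least number $H^*$ of resources with which a demand $d_k$ can be met for every type $k$. They give a $\frac43$-approximation algorithm and announce an approximation scheme. Their method selects the teams first and spreads them over the periods afterwards, which is possible because all periods are alike.

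We add one constraint to their model: at most $L_{kt}$ units of type $k$ can be handled in period $t$. We call $L_{kt}$ a \textit{throughput limit} and the resulting problem \Lbot. The teams can no longer be chosen independently of the periods, since the usefulness of a team depends on when it works and on the other teams that serve the same type at that time.

On the theoretical side, \Lbot\ combines two classical allocation problems. In makespan minimization on unrelated machines, an assignment has a \textit{size}, which is charged to a machine. Lenstra, Shmoys and Tardos~\cite{LST90} gave a $2$-approximation and proved that ratios below $\frac32$ are NP-hard to achieve. In the Santa Claus problem~\cite{BS06,BD05}, an assignment has a \textit{value}, which is credited to an agent. Here a team has both. The closest results that we know concern models without limits. Correa et al.~\cite{Correa15} approximate splittable jobs with setup times on unrelated machines within $(3+\sqrt5)/2$ and prove a lower bound of $e/(e-1)$. Casey, Rajaraman, Stalfa and Tan~\cite{CRST23} minimize the number of configurable machines needed to meet given demands. For a constant number of machine configurations, they obtain a ratio of $3+\varepsilon$ and a lower bound of $2$. Both algorithms make up for rounding losses by enlarging what a job already receives, and a throughput limit can make such an enlargement useless.

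Our main result is that the approximation threshold of \Lbot\ is exactly $3$, unless $\PNP$. It has three parts.
\begin{itemize}
\item A deterministic polynomial-time algorithm finds a schedule with at most $2H^*+\min(P,H^*)-1$ resources, even if the capacities also depend on the period (Theorem~\ref{th:main}). Its ratio is at most $3-1/P$.
\item For every $\varepsilon>0$, there is a constant $P$ for which ratio $3-\varepsilon$ is NP-hard to achieve. This holds with capacities that do not depend on the period and with limits in $\set{0,1,\infty}$ (Theorem~\ref{th:hard}).
\item Under the Unique Games Conjecture (UGC), for every fixed $P$ and every fixed positive multiple $h$ of $P$, it is NP-hard to distinguish $H^*\le h$ from $H^*\ge 2h+P-1$ (Theorem~\ref{th:hard}). The threshold for each fixed $P$ is then $3-1/P$.
\end{itemize}
A recent preprint~\cite{OAI26} gives a proof of the UGC. We keep the conjecture as an explicit hypothesis of the third statement, and the first two do not use it.

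For fleet sizing, these bounds measure the computational cost of period-dependent limits. Without limits, spreading a set of teams of minimum total size greedily over the periods takes fewer than $H^*+P$ resources. With limits, the term $H^*$ doubles. For load balancing in general, we obtain a tight threshold for a basic problem. Each edge of a bipartite graph has a size and a value, and we must select edges so that every left vertex collects a required value, while minimizing the largest total size at a right vertex. This problem has a $3$-approximation, and no better constant ratio unless $\PNP$.

Several known ideas enter the proofs. The algorithm uses the knapsack-cover inequalities and the round-or-cut method of Carr et al.~\cite{CFLP00}. It also uses a two-sided form~\cite{BCKM13} of the rounding of Shmoys and Tardos~\cite{ST93}. To connect them, we reduce each pair $(k,t)$ to a single yes/no decision that involves at most $P$ resources. The lower bounds use the analysis of biased long codes by Dinur and Safra~\cite{DS05} and Khot and Regev~\cite{KR08}. Placing several long codes in one constraint, so that one of them may misbehave, is an idea found in~\cite{DGKR05,GL18}. Our unique games reduction is in the spirit of~\cite{KMTV09}, and the role of density $\frac12$ recalls the hardness of $(2+\varepsilon)$-SAT~\cite{AGH17}. The new ingredient is an asymmetric constraint which forces $2h-1$ single resources and a team of size $P$ into the same period, so that the two losses of the algorithm add up.

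Section~\ref{sec:notation} defines the problems and Section~\ref{sec:prelim} collects the rounding tools. Section~\ref{sec:algo} presents and analyzes the algorithm. Section~\ref{sec:hard} derives the lower bounds from the hardness of an auxiliary problem, which is established in Section~\ref{sec:tests}.

\section{Problem description and notations}\label{sec:notation}

We write $[n]=\set{1,\ldots,n}$ and $\N=\set{0,1,2,\ldots}$. As in~\cite{BCGQ24}, the job types form the set $\K=[K]$, the periods form the set $\T=[T]$, and the team sizes, or \textit{configurations}, form the set $\p=[P]$. A team of size $p$ is called a $p$-resource. When it works on type $k$ in period $t$, it can produce $c_{pkt}$ units. The capacities are \textit{stationary} if they do not depend on $t$, and we then write $c_{pk}$.

\subsection{ILP formulation for \Lbot}

The variable $x_{pkt}$ counts the $p$-resources that work on type $k$ in period $t$. The variable $w_{kt}$ is the resulting production. All capacities, limits and demands are listed explicitly, in binary.

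\begin{problem}[\Lbot]\label{pb:lbot}
Given capacities $c_{pkt}\in\N$, limits $L_{kt}\in\N\cup\set{\infty}$ and demands $d_k\in\N$, minimize $H$ subject to
\begin{align}
& w_{kt}\le \sum_{p\in\p}c_{pkt}\,x_{pkt} && \forall k\in\K,\ t\in\T \label{ilp:cap}\\
& w_{kt}\le L_{kt} && \forall k\in\K,\ t\in\T \label{ilp:lim}\\
& \sum_{t\in\T}w_{kt}\ge d_k && \forall k\in\K \label{ilp:dem}\\
& \sum_{k\in\K}\sum_{p\in\p}p\,x_{pkt}\le H && \forall t\in\T \label{ilp:load}\\
& x_{pkt},\ w_{kt},\ H\in\N. \nonumber
\end{align}
\end{problem}

A feasible vector $(x_{pkt})$ is a \textit{schedule}, the left-hand side of~\eqref{ilp:load} is the \textit{load} of period $t$, and $H^*$ denotes the optimum. With stationary capacities and without Constraint~\eqref{ilp:lim}, the problem is \Mbot.

The linear relaxation of Problem~\ref{pb:lbot} is weak, even if no capacity exceeds the demand. Take $P=1$ and $c_{1k}=d_k=K$. Give each type a private period with limit $K-1$, add one common period with no limit, and set all other limits to $0$. Every type needs a resource in the common period, so $H^*=K$. In the relaxation, a fraction $1/K$ of a resource is enough there, and $H=1$ is feasible.

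\subsection{Production tables}

For a pair $(k,t)$, all that matters is how much can be produced with a given total number of resources.

\begin{definition}[Table]
A \emph{table} is a pair $(M,g)$, where $M\subseteq\N$ is a finite set of \emph{sizes} containing $0$, and $g:M\to\N$ is nondecreasing with $g(0)=0$.
\end{definition}

\begin{problem}[\Mmode]\label{pb:mmode}
We are given demands $d_k$ and an explicit table $(M_{kt},g_{kt})$ for every pair $(k,t)$, with numbers in binary. Choose sizes $q_{kt}\in M_{kt}$ such that $\sum_t g_{kt}(q_{kt})\ge d_k$ for all $k$, and minimize $H=\max_t\sum_k q_{kt}$.
\end{problem}

We use the words schedule and load, and the symbol $H^*$, for this problem too. When each table has at most one nonzero size, \Mmode\ is the edge selection problem of the introduction. If moreover the demands and the productions of nonzero sizes all equal $1$, it is makespan minimization on unrelated machines. If all nonzero sizes equal $1$, then deciding whether $H^*\le1$ is the decision version of the Santa Claus problem.

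The next notion governs the additive error of our algorithm. It says that a random size can be replaced by a mixture of two nearby sizes without loss, even after the production has been truncated.

\begin{definition}[Step]\label{def:step}
Let $\Delta\ge1$ be an integer. A table $(M,g)$ has \emph{step} $\Delta$ if the following holds for all $m\in M$, all $C\ge 0$ and all random variables $Y$ with values in $M\cap[m,\infty)$. With $\varphi=\min(g,C)$, there are $Q,Q'\in M$ and $z\in[0,1]$ such that $m\le Q\le Q'\le Q+\Delta$ and
$$(1-z)Q+zQ'=\E[Y],\qquad (1-z)\varphi(Q)+z\varphi(Q')\ge\E[\varphi(Y)].$$
\end{definition}

\section{Preliminaries}\label{sec:prelim}

\subsection{Approximation algorithms and trial values}\label{subsec:trial}

An $r$-approximation algorithm runs in polynomial time and returns a schedule with $H\le rH^*$. We assume that some demand is positive, so that $H^*\ge1$.

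We also assume that a schedule exists, which is easy to test. For \Lbot, give every pair $(k,t)$ a number $d_k$ of teams of largest capacity. For \Mmode, take the largest size of every table. If any schedule exists, then this choice is one, and its largest load is an upper bound on $H^*$ of polynomial encoding length.

We follow the dual approximation approach of Hochbaum and Shmoys~\cite{HS87}. Let $\Phi$ be nondecreasing. Suppose that for each integer \textit{trial value} $h\ge1$ we can, in polynomial time, either certify $H^*>h$ or find a schedule with $H\le\Phi(h)$. Binary search between $0$ and the upper bound finds an $h$ for which a schedule is returned while $H^*>h-1$ is known. This schedule satisfies $H\le\Phi(H^*)$.

\subsection{Two-sided rounding}

The following lemma is known; see~\cite{BCKM13}, and~\cite{BD05,ST93} for one-sided versions. We include the proof because we need the strict inequality.

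\begin{lemma}\label{le:round}
Let $z_{kt}\in[0,1]$, $a_{kt}\in[0,\Delta]$ and $v_{kt}\ge0$ be rational numbers, with $\Delta>0$. One can find in polynomial time numbers $\hat z_{kt}\in\set{0,1}$ such that
\begin{align*}
\sum_t v_{kt}\hat z_{kt}&\ge\sum_t v_{kt}z_{kt}-\max_t v_{kt} &&\forall k\in\K,\\
\sum_k a_{kt}\hat z_{kt}&<\sum_k a_{kt}z_{kt}+\Delta &&\forall t\in\T.
\end{align*}
\end{lemma}
\begin{proof}
Sort each row $\set{k}\times\T$ by nonincreasing $v_{kt}$ and each column $\K\times\set{t}$ by nonincreasing $a_{kt}$. For every prefix of a row or of a column, require the sum of $\hat z$ over the prefix to lie between the floor and the ceiling of the sum of $z$. Require also $0\le\hat z\le1$.

The row prefixes form a laminar family, and so do the column prefixes. The incidence matrix of a union of two laminar families is totally unimodular~\cite[Theorem~41.11]{Sch03}. Since $z$ satisfies the system, we can compute an integral solution $\hat z$.

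Consider a column with sorted entries $a_1\ge\cdots\ge a_K$, and put $a_{K+1}=0$. Let $\delta_i\in(-1,1)$ be the sum of $\hat z-z$ over its first $i$ entries. Summation by parts gives
$$\sum_i a_i(\hat z_i-z_i)=\sum_i(a_i-a_{i+1})\,\delta_i.$$
This is less than $a_1\le\Delta$ if $a_1>0$, and it is $0$ otherwise. The same identity for row $k$ gives the lower bound $-\max_t v_{kt}$.
\end{proof}

\subsection{Optimal configurations}\label{subsec:config}

Fix an instance of \Lbot, a trial value $h$ and a pair $(k,t)$. A schedule with $H\le h$ uses only configurations $p\le P_h$, where $P_h=\min(P,h)$. Following~\cite{BCGQ24}, call \textit{optimal} a configuration $p_0=p_0(k,t)$ which maximizes $c_{pkt}/p$ over $p\le P_h$. Define
\begin{equation}\label{eq:table}
\begin{split}
M_{kt}&=\set{0,1,\ldots,p_0\lceil h/p_0\rceil},\\
g_{kt}(q)&=\min\Big(L_{kt},\ \max\Big\{\sum_{p\le P_h}c_{pkt}x_p:\ \sum_{p\le P_h}p\,x_p\le q,\ x_p\in\N\Big\}\Big).
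\end{split}
\end{equation}
The knapsack dynamic program computes this table, together with teams that attain each entry, in time polynomial in $h$ and the input size.

\begin{lemma}\label{le:step}
Every table whose sizes are at most $h$ has step $h$. The table~\eqref{eq:table} has step $P_h$.
\end{lemma}
\begin{proof}
Take $m$, $C$, $Y$ and $\varphi$ as in Definition~\ref{def:step}. Let $\hat\varphi$ be the least concave function on the real interval $[m,\max M]$ which is at least $\varphi$ on $M\cap[m,\infty)$. A size $q\ge m$ is a \textit{contact point} if $\hat\varphi(q)=\varphi(q)$. Both ends of the interval are contact points, and $\hat\varphi$ is affine between consecutive contact points.

Let $Q\le\E[Y]\le Q'$ be the nearest contact points on each side of $\E[Y]$, and write $\E[Y]=(1-z)Q+zQ'$. By Jensen's inequality,
$$\E[\varphi(Y)]\le\E[\hat\varphi(Y)]\le\hat\varphi(\E[Y])=(1-z)\varphi(Q)+z\varphi(Q').$$
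It remains to bound $Q'-Q$. If all sizes are at most $h$, then $Q'-Q\le h$.

For the table~\eqref{eq:table}, consider the concave function $\psi(q)=\min(C,L_{kt},q\,c_{p_0kt}/p_0)$. By the choice of $p_0$ we have $\varphi\le\psi$, with equality at the multiples of $p_0$. Hence $\hat\varphi\le\psi$, and every multiple of $p_0$ in the interval is a contact point. So $Q'-Q\le p_0\le P_h$.
\end{proof}

\section{Structure and analysis of the approximation algorithm}\label{sec:algo}

\subsection{Presentation of the algorithm}

The procedure \alg\ receives an instance of \Mmode\ whose tables have step $\Delta$, and a trial value $h$.
\begin{itemize}
\item \textbf{Step 1.} By linear programming, find a random size $X_{kt}$ for each pair $(k,t)$, such that all expected loads are at most $h$ and one covering inequality holds for each type. If this fails, report $H^*>h$.
\item \textbf{Step 2.} Keep only the upper half of the distribution of $X_{kt}$. Replace it by a mixture of two sizes that differ by at most $\Delta$.
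\item \textbf{Step 3.} Choose one of the two sizes for each pair, using Lemma~\ref{le:round}.
\end{itemize}
Step 2 at most doubles the loads, and it gives each type a surplus of production. Step 3 spends at most this surplus and adds less than $\Delta$ to each load.

\begin{theorem}\label{th:median}
If all tables have step $\Delta$, then \alg\ runs in polynomial time and either certifies $H^*>h$ or returns a schedule with $H\le2h+\Delta-1$.
\end{theorem}

The proof is given in Sections~\ref{subsec:lp} and~\ref{subsec:analysis}. We first deduce the approximation guarantees.

\begin{theorem}[Approximation ratio]\label{th:main}
For every feasible instance of \Lbot\ with $H^*\ge1$, one can compute in polynomial time a schedule with
$$H\ \le\ 2H^*+\min(P,H^*)-1\ \le\ \Big(3-\frac1P\Big)H^*.$$
For every such instance of \Mmode, one can compute in polynomial time a schedule with $H\le3H^*-1$.
\end{theorem}
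\begin{proof}
By Section~\ref{subsec:trial}, it suffices to treat one trial value $h$. For \Mmode, delete all sizes larger than $h$. Lemma~\ref{le:step} and Theorem~\ref{th:median} then apply with $\Delta=h$.

For \Lbot, suppose first that $h<KP$. The tables~\eqref{eq:table} can then be built in polynomial time. A schedule with $H\le h$ gives a solution of the resulting \Mmode\ instance with $H\le h$, namely $q_{kt}=\sum_p p\,x_{pkt}$. Conversely, a solution of that instance gives a schedule whose loads are no larger. Lemma~\ref{le:step} and Theorem~\ref{th:median} therefore certify $H^*>h$ or yield $H\le2h+P_h-1$.

Suppose now that $h\ge KP$. Solve the following linear system in nonnegative real variables:
$$w_{kt}\le L_{kt},\qquad w_{kt}\le q_{kt}\frac{c_{p_0kt}}{p_0},\qquad\sum_t w_{kt}\ge d_k,\qquad\sum_k q_{kt}\le h,$$
where $p_0=p_0(k,t)$. If it has no solution, then $H^*>h$. Otherwise give each pair $(k,t)$ a number $\lceil q_{kt}/p_0\rceil$ of $p_0$-resources. All demands are met, and every load is at most $h+KP\le2h$.

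Finally, $\min(P,H^*)-1\le(1-1/P)\min(P,H^*)\le(1-1/P)H^*$.
\end{proof}

\subsection{A relaxation with residual demands}\label{subsec:lp}

The variable $y_{ktq}$ indicates that the pair $(k,t)$ receives size $q\in M_{kt}$. We impose
\begin{equation}\label{lp:basic}
y\ge0,\qquad\sum_q y_{ktq}=1\quad\forall k,t,\qquad\sum_k\sum_q q\,y_{ktq}\le h\quad\forall t.
\end{equation}
Consider a type $k$ and a vector $(m_t)_{t\in\T}$ with $m_t\in M_{kt}$. Its \textit{residual demand} is $\rho=d_k-\sum_t g_{kt}(m_t)$. Whenever $\rho>0$, we impose the knapsack-cover inequality
\begin{equation}\label{lp:cover}
\sum_t\sum_{q>m_t}\min\big(\rho,\ g_{kt}(q)-g_{kt}(m_t)\big)\,y_{ktq}\ \ge\ \rho.
\end{equation}
Every schedule $(q_{kt})$ satisfies~\eqref{lp:cover}. Indeed, the differences $g_{kt}(q_{kt})-g_{kt}(m_t)$ sum to at least $\rho$. This remains true when we drop the terms with $q_{kt}\le m_t$, which are nonpositive, and truncate the others at $\rho$. So if the system~\eqref{lp:basic}--\eqref{lp:cover} has no solution, then $H^*>h$.

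Let $y$ satisfy~\eqref{lp:basic}. Let $X_{kt}$ take the value $q$ with probability $y_{ktq}$, and define its \textit{median} by
$$m_{kt}=\max\set{m\in M_{kt}:\ \Pr[X_{kt}\ge m]\ge\tfrac12}.$$
Put $\rho_k=d_k-\sum_t g_{kt}(m_{kt})$. We call $y$ \textit{acceptable} if it satisfies~\eqref{lp:basic} and, for each $k$ with $\rho_k>0$, the inequality~\eqref{lp:cover} of the vector $(m_{kt})_{t\in\T}$.

\begin{lemma}\label{le:ellipsoid}
In polynomial time, one can find an acceptable point or certify $H^*>h$.
\end{lemma}
\begin{proof}
The system~\eqref{lp:basic}--\eqref{lp:cover} defines a bounded polyhedron by inequalities of polynomial encoding length. Given a separation routine, the ellipsoid method finds a point of such a polyhedron, or proves it empty, in polynomial time~\cite{GLS88}. As in~\cite{CFLP00}, we test each query point for acceptability. This involves~\eqref{lp:basic} and at most $K$ further inequalities. If the point is acceptable, we stop. Otherwise we have a violated inequality to return. If no query point is acceptable, the method proves that the polyhedron is empty.
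\end{proof}

\subsection{Approximation analysis}\label{subsec:analysis}

\begin{proof}[Proof of Theorem~\ref{th:median}]
Step 1 is Lemma~\ref{le:ellipsoid}. Let $y$ be acceptable. By the definition of the median, $\Pr[X_{kt}>m_{kt}]<\frac12$. So there is a random size $Y_{kt}$ which equals $q$ with probability $2y_{ktq}$ for each $q>m_{kt}$, and equals $m_{kt}$ otherwise. Since $\Pr[X_{kt}\ge m_{kt}]\ge\frac12$, we have $m_{kt}\le2\,\E[\min(X_{kt},m_{kt})]$. Therefore
\begin{equation}\label{eq:double}
m_{kt}\le\E[Y_{kt}]=m_{kt}+2\,\E[\max(X_{kt}-m_{kt},0)]\le2\,\E[X_{kt}].
\end{equation}

We now carry out Step 2. If $\rho_k\le0$, the medians already meet the demand of type $k$. We then set $Q_{kt}=Q'_{kt}=m_{kt}$ and $z_{kt}=v_{kt}=0$ for all $t$.

If $\rho_k>0$, let $\varphi_{kt}=\min(g_{kt},\,g_{kt}(m_{kt})+\rho_k)$. Inequality~\eqref{lp:cover} for the medians gives
$$\sum_t\E[\varphi_{kt}(Y_{kt})]\ \ge\ \sum_t g_{kt}(m_{kt})+2\rho_k\ =\ d_k+\rho_k.$$
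Take $Q_{kt}$, $Q'_{kt}$ and $z_{kt}$ from Definition~\ref{def:step}, applied to $m_{kt}$, $\varphi_{kt}$ and $Y_{kt}$. They can be found by trying all pairs of sizes. Put $v_{kt}=\varphi_{kt}(Q'_{kt})-\varphi_{kt}(Q_{kt})$. Since $Q_{kt}\ge m_{kt}$, we have $0\le v_{kt}\le\rho_k$. Moreover,
\begin{equation}\label{eq:surplus}
\sum_t\big(\varphi_{kt}(Q_{kt})+v_{kt}z_{kt}\big)\ \ge\ d_k+\rho_k.
\end{equation}

In both cases, put $a_{kt}=Q'_{kt}-Q_{kt}\le\Delta$. By~\eqref{eq:double}, we have $Q_{kt}+a_{kt}z_{kt}\le2\,\E[X_{kt}]$.

In Step 3, we apply Lemma~\ref{le:round} and set $q_{kt}=Q_{kt}+a_{kt}\hat z_{kt}\in\set{Q_{kt},Q'_{kt}}$. For a type with $\rho_k>0$, the rounding loses at most $\rho_k$, so~\eqref{eq:surplus} gives
$$\sum_t g_{kt}(q_{kt})\ \ge\ \sum_t\big(\varphi_{kt}(Q_{kt})+v_{kt}\hat z_{kt}\big)\ \ge\ d_k.$$
For every period $t$,
$$\sum_k q_{kt}\ <\ \sum_k(Q_{kt}+a_{kt}z_{kt})+\Delta\ \le\ 2\sum_k\E[X_{kt}]+\Delta\ \le\ 2h+\Delta.$$
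Loads are integers, so $H\le2h+\Delta-1$.
\end{proof}

\section{Hardness of approximation}\label{sec:hard}

\subsection{Presentation of the reduction}

In our instances, an ordinary job type can be served in two ways. It can take one $P$-resource in a pool of unlimited periods, or one resource in \textit{each} of many periods of limit $1$. With $h$ resources, the pool serves slightly less than half of these types. With up to $2h+P-1$ resources it serves only twice as many, so a small fraction of the types is still left out. We arrange that the types left out always crowd all the periods open to some further job, which needs a large team. The following promise problem isolates what is required.

\begin{definition}[Test]
Fix positive integers $n$, $h$, $s$ and $D$ with $s\le h$. A \emph{test} over a set $V$ is a list of $D$ \emph{blocks}. Each block is a list of $n$ \emph{entries} from $V$, and repetitions are allowed. A marking of some entries is \emph{admissible} if every block has at most $h$ marked entries and at least one block has at most $h-s$. A set $S\subseteq V$ \emph{passes} the test if marking the entries that belong to $S$ is admissible.
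\end{definition}

\begin{problem}[$\Tests(n,h,s,D,\eta)$]\label{pb:tests}
The five parameters are constants, and $\eta\in(0,\frac12)$ is rational. Given a nonempty set $V$ and a list of tests over $V$, distinguish between the following cases.
\begin{itemize}
\item \textup{YES:} some set $S\subseteq V$ with $\card{S}\ge(\frac12+\eta)\card{V}$ passes all tests.
\item \textup{NO:} every set $S\subseteq V$ with $\card{S}\ge\eta\card{V}$ contains all entries of some test.
\end{itemize}
\end{problem}

\begin{theorem}\label{th:reduction}
Let $P\ge s$ divide $h$, and let $n+s\le2h+P$. There is a polynomial-time reduction from $\Tests(n,h,s,D,\eta)$ to \Lbot\ with largest configuration $P$, such that $H^*\le h$ in the \textup{YES} case and $H^*\ge n+s$ in the \textup{NO} case. The instances are feasible, and have stationary capacities and limits in $\set{0,1,\infty}$. The same gap holds for \Mmode\ with at most one nonzero size per table.
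\end{theorem}

\begin{theorem}\label{th:tests}
Problem $\Tests(n,h,s,D,\eta)$ is NP-hard in the following cases.
\begin{enumerate}
\item For every $j\ge2$, when $n=2j^2-j$, $h=j^2+j-1$, $s=j^2-j$, $D=(4j)^j$ and $\eta=\frac1{16j}$.
\item Under the UGC, for all $1\le s\le h$, when $n=2h-1$, $D=4h$ and $\eta=\frac1{16h}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:reduction} is proved in Section~\ref{subsec:transform}, and Theorem~\ref{th:tests} in Section~\ref{sec:tests}. Together they give the lower bounds.

\begin{theorem}[Optimality of the ratio]\label{th:hard}
Consider \Lbot\ with stationary capacities and limits in $\set{0,1,\infty}$.
\begin{enumerate}
\item For every $j\ge2$ and $P=j^2+j-1$, it is NP-hard to distinguish $H^*\le j^2+j-1$ from $H^*\ge3j^2-2j$. Hence, unless $\PNP$, there is no $(3-\varepsilon)$-approximation algorithm for unrestricted $P$, for any $\varepsilon>0$.
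\item Assume the UGC. For every $P\ge1$ and every positive multiple $h$ of $P$, it is NP-hard to distinguish $H^*\le h$ from $H^*\ge2h+P-1$. Hence, unless $\PNP$, no ratio below $3-1/P$ is possible for any fixed $P$.
\end{enumerate}
Both gaps also hold for \Mmode\ with at most one nonzero size per table.
\end{theorem}
\begin{proof}
For the first statement, combine the first case of Theorem~\ref{th:tests} with Theorem~\ref{th:reduction} for $P=h$. We have $s\le P$ and $n+s=3j^2-2j\le3h$, as required. The ratio $(3j^2-2j)/(j^2+j-1)$ tends to $3$.

For the second statement, use the second case of Theorem~\ref{th:tests} with $s=P$, so that $n+s=2h+P-1$. The choice $h=P$ gives the ratio $3-1/P$.
\end{proof}

\subsection{Transformation of tests into periods}\label{subsec:transform}

\begin{proof}[Proof of Theorem~\ref{th:reduction}]
Choose a constant integer $\nu\ge n/\eta$ such that $(\frac12-\eta)\nu P/h$ is an integer. The \textit{ordinary types} form the set $J=V\times[\nu]$, and we call $(v,i)$ a \textit{copy} of $v$. Create
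$$T_0=\Big(\frac12-\eta\Big)\frac Ph\card{J}$$
\textit{pool periods}, and put $\Gamma=(n+s)T_0$.

A \textit{realization} of a test replaces each entry by one of its copies, in such a way that every block consists of $n$ distinct ordinary types. For each realization of each test, create $\Gamma$ \textit{gadgets}. A gadget has $D$ new periods, one for each block, and one new job type, its \textit{probe}.
\begin{itemize}
\item An ordinary type $k$ has limit $\infty$ in the pool, limit $1$ in every gadget period whose block contains $k$, and limit $0$ elsewhere. Its demand $d_k$ is the number of its periods of limit $1$. Its capacities are $c_{pk}=p$ for $p<P$, and $c_{Pk}=\max(d_k,P)$.
\item A probe has demand $1$. It has limit $1$ in the periods of its gadget and limit $0$ elsewhere. Its capacities are $1$ for $p\ge s$ and $0$ for $p<s$.
\end{itemize}
Each test has a constant number of realizations, so the construction takes polynomial time. The instance is feasible, since each type can be served by a single $P$-resource.

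\medskip
\textbf{YES case.} Let $S$ pass all tests, with $\card{S}\ge(\frac12+\eta)\card{V}$. Give each type in $S\times[\nu]$ one resource in each of its periods of limit $1$, which meets its demand. At most $(\frac12-\eta)\card{J}=T_0\,h/P$ ordinary types remain. Give each of them one $P$-resource in the pool, with at most $h/P$ such teams per period.

So far, the load of a gadget period is the number of entries of its block that lie in $S$. It is at most $h$, and it is at most $h-s$ in some period of each gadget. There we place an $s$-resource for the probe. Hence $H^*\le h$.

\medskip
\textbf{NO case.} Suppose that some schedule has $H\le n+s-1$. Then $H\le2h+P-1$. Since $P$ divides $h$, a pool period contains at most $2h/P$ teams of size $P$. Call an ordinary type \textit{stranded} if it has no $P$-resource in the pool. The number of stranded types is at least
$$\card{J}-2T_0\,h/P=2\eta\card{J}.$$

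Say that a stranded type \textit{skips} one of its periods of limit $1$ if it has no resource there. Each skip must be made up by one unit of production in the pool. The pool production of a stranded type is at most the number of resources it uses there, summed over the pool periods. So there are at most $T_0H<\Gamma$ skips altogether.

Let $S$ be the set of elements of $V$ with at least $n$ stranded copies. Counting the stranded types gives $2\eta\nu\card{V}\le\nu\card{S}+n\card{V}$, so $\card{S}\ge\eta\card{V}$. Therefore $S$ contains all entries of some test, and this test has a realization by stranded types only. Among the $\Gamma$ gadgets of this realization, at least one contains no skip. In each period of that gadget, at least $n$ resources work on ordinary types. In one of these periods, at least $s$ further resources work on the probe. So $H\ge n+s$, a contradiction.

\medskip
\textbf{Tables.} For \Mmode, give an ordinary type $k$ the size $P$ with production $d_k$ in each pool period, and the size $1$ with production $1$ in each of its periods of limit $1$. Give a probe the size $s$ with production $1$ in each period of its gadget. There are no other nonzero sizes. The schedule of the YES case uses only these options. Every solution of this instance is also a schedule of the \Lbot\ instance with the same loads, so the bound of the NO case holds too.
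\end{proof}

\section{Generation of hard systems of tests}\label{sec:tests}

This section proves Theorem~\ref{th:tests}. The two cases share one construction and differ only in the last step of the analysis.

\subsection{Label cover and increasing families}

A \textit{label cover} instance consists of a bipartite graph $(U,W,E)$ in which all vertices of $W$ have the same positive degree, a label set $[R]$, and a map $\pi_e:[R]\to[R]$ for each edge $e$. We write $w(e)$ for the end of $e$ in $W$. A labeling $\sigma:U\cup W\to[R]$ \textit{satisfies} the edge $e=uw$ if $\pi_e(\sigma(w))=\sigma(u)$. For $\zeta>0$, consider the following two cases.
\begin{itemize}
\item YES: there are a labeling and a set $W'\subseteq W$ with $\card{W'}\ge(1-\zeta)\card{W}$ such that all edges incident to $W'$ are satisfied.
\item NO: no labeling satisfies more than a fraction $\zeta$ of the edges.
\end{itemize}
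For every $\zeta>0$, there is a constant $R$ such that distinguishing these cases is NP-hard, even with $W'=W$. This follows from the PCP theorem~\cite{ALMSS98,AS98} and parallel repetition~\cite{Raz98}; see~\cite{Fei98} for regularity. The UGC of Khot~\cite{Kho02} implies the same hardness, with $\card{W'}\ge(1-\zeta)\card{W}$, when all maps $\pi_e$ are bijections. This form of the conjecture was derived by Khot and Regev~\cite{KR08}; see also~\cite{BK10}.

Let $\mu_q$ be the distribution of a random set $X\subseteq[R]$ that contains each label independently with probability $q$. A family $\F$ of subsets of $[R]$ is \textit{increasing} if it is closed under taking supersets. A label $i$ is \textit{pivotal} at $X$ if exactly one of $X\cup\set{i}$ and $X\setminus\set{i}$ lies in $\F$. Let $\Inf^q_i(\F)$ be the probability of this event under $\mu_q$. We use two classical facts.
\begin{itemize}
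\item \textit{Margulis--Russo formula} \cite[Chapter~8]{OD14}. If $\F$ is increasing, then $\frac{d}{dq}\mu_q(\F)=\sum_i\Inf^q_i(\F)$. In particular, $\mu_q(\F)$ is nondecreasing in $q$.
\item \textit{Friedgut's theorem} \cite{Fri98}, \cite[Chapter~10]{OD14}. For all $\theta,\gamma,I>0$, there is an integer $b\ge1$, independent of $R$, with the following property. If $q\in[\theta,1-\theta]$ and $\sum_i\Inf^q_i(\F)\le I$, then there are a set $B$ of at most $b$ labels and a family $\mathcal{G}$ such that $\mu_q(\F\mathbin{\triangle}\mathcal{G})\le\gamma$ and membership of $X$ in $\mathcal{G}$ depends only on $X\cap B$.
\end{itemize}

The next lemma is a version of the core argument of~\cite{DS05,KR08}. It says that adding a few labels makes membership in $\F$ very likely, and that deleting a few unimportant labels does not change this.

\begin{lemma}\label{le:core}
Let $0<\alpha<\beta<1$, $\varepsilon>0$ and $N\ge1$. There are integers $b$ and $\tau$, independent of $R$, such that the following holds. For every increasing family $\F$ with $\mu_\alpha(\F)\ge\varepsilon$, there are sets $B\subseteq A\subseteq[R]$ with $\card{B}\le b$ and $1\le\card{A}\le\tau$ such that
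$$\Pr_{X\sim\mu_\beta}\big[(X\cup B)\setminus Z\notin\F\big]<\frac1N$$
for every $Z\subseteq[R]\setminus A$ with $\card{Z}\le Nb$.
\end{lemma}
\begin{proof}
Put $\theta=\min(\alpha,1-\beta)$, $I=1/(\beta-\alpha)$ and $\gamma=\varepsilon/(8N)$. By the mean value theorem and the Margulis--Russo formula, some $q\in[\alpha,\beta]$ has $\sum_i\Inf^q_i(\F)\le I$. Take $b$, $B$ and $\mathcal{G}$ from Friedgut's theorem, and let $X\sim\mu_q$.

We have $\mu_q(\mathcal{G})\ge\varepsilon-\gamma\ge\varepsilon/2$. The event $X\cup B\notin\F$ depends only on $X\setminus B$, so it is independent of the event $X\in\mathcal{G}$. It also implies $X\notin\F$. Hence $\Pr[X\cup B\notin\F]\cdot\mu_q(\mathcal{G})\le\gamma$, and
$$\Pr[X\cup B\notin\F]\le\frac1{4N}.$$

Put $\kappa=\theta^{(N+1)b}/(4N^2b)$ and $A=B\cup\set{1}\cup\set{i:\Inf^q_i(\F)\ge\kappa}$. Then $\card{A}\le\tau$, where $\tau=b+1+\lceil I/\kappa\rceil$. Let $Z=\set{i_1,\ldots,i_r}$ be disjoint from $A$, with $r\le Nb$, and write $X_l=(X\cup B)\setminus\set{i_1,\ldots,i_l}$.

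If $X_0\in\F$ and $X_r\notin\F$, then $i_l$ is pivotal at $X_{l-1}$ for some $l$. The law of $X_{l-1}$ is $\mu_q$ conditioned on the values of at most $(N+1)b$ coordinates, and this condition has probability at least $\theta^{(N+1)b}$. So $i_l$ is pivotal at $X_{l-1}$ with probability at most $\kappa\,\theta^{-(N+1)b}=1/(4N^2b)$. Summing over $l$, we get
$$\Pr[X_r\notin\F]\le\frac1{4N}+\frac{Nb}{4N^2b}=\frac1{2N}.$$
The event $(X\cup B)\setminus Z\in\F$ is increasing in $X$, so the bound remains true under $\mu_\beta$.
\end{proof}

\subsection{Construction of the tests}

In the second case of Theorem~\ref{th:tests}, put $j=h$. In both cases we then have $\eta=\frac1{16j}$. Define
$$\alpha=\frac12+\frac1{8j},\qquad\beta=\frac12+\frac1{8j-4},\qquad N=4j(2j-1).$$
Take $b$ and $\tau$ from Lemma~\ref{le:core} with $\varepsilon=\eta/2$. Put $\zeta=\eta/(3N\tau^2)$, and start from a label cover instance with this parameter. In the second case, its maps are bijections.

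The ground set is $V=W\times[8j]^R$. For $\omega\in[8j]^R$, let $X(\omega)=\set{i:\omega_i\le4j+1}$. If $\omega$ is uniformly random, then $X(\omega)$ has law $\mu_\alpha$.

\begin{definition}[Safe array]\label{def:safe}
An \emph{array} at a vertex $u\in U$ consists of $D$ blocks of $n$ entries $(e,X)$, where $e$ is an edge at $u$ and $X\subseteq[R]$. A \emph{local labeling} at $u$ consists of a label $\ell$ and a partial map $\lambda$ from the edges at $u$ to $[R]$, such that $\pi_e(\lambda(e))=\ell$ wherever $\lambda$ is defined. It marks the entry $(e,X)$ if $\lambda(e)$ is defined and belongs to $X$. The array is \emph{safe} if every local labeling gives an admissible marking.
\end{definition}

Consider every vertex $u$ and every way of filling $D$ blocks of length $n$ with pairs $(e,\omega)$, where $e$ is an edge at $u$. If the array with entries $(e,X(\omega))$ is safe, we create the test with entries $(w(e),\omega)$. There are at most $\card{U}(\card{E}(8j)^R)^{Dn}$ candidates. Safety involves only the at most $Dn$ edges that occur in the array, so the construction takes polynomial time.

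\begin{lemma}\label{le:complete}
A \textup{YES} instance of label cover gives a \textup{YES} instance of \Tests.
\end{lemma}
\begin{proof}
Let $\sigma$ satisfy all edges incident to $W'$, and put
$$S=\set{(w,\omega):\ w\in W',\ \sigma(w)\in X(\omega)}.$$
Its density in $V$ is at least $(1-\zeta)\alpha\ge\frac12+\eta$, because $\alpha=\frac12+2\eta$ and $\zeta\le\eta$. For a test created at $u$, take $\ell=\sigma(u)$, and $\lambda(e)=\sigma(w(e))$ whenever $w(e)\in W'$. This local labeling marks exactly the entries that belong to $S$. By safety, $S$ passes the test.
\end{proof}

From now on, the label cover instance is a NO instance, and $S\subseteq V$ has density at least $\eta$. We must find a test with all its entries in $S$.

Call $w\in W$ \textit{heavy} if $S$ has density at least $\eta/2$ in $\set{w}\times[8j]^R$, and call an edge $e$ heavy if $w(e)$ is heavy. At least a fraction $\eta/2$ of $W$ is heavy. By regularity, so is at least a fraction $\eta/2$ of the edges. For a heavy vertex $w$, define the increasing family
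$$\F_w=\set{X\subseteq[R]:\ X\supseteq X(\omega)\text{ for some }\omega\text{ with }(w,\omega)\in S}.$$
Then $\mu_\alpha(\F_w)\ge\eta/2$. Let $B_w\subseteq A_w$ be the sets given by Lemma~\ref{le:core}.

\begin{lemma}\label{le:disjoint}
Some vertex $u\in U$ has $N$ heavy edges $e$ whose sets $\pi_e(A_{w(e)})$ are pairwise disjoint.
\end{lemma}
\begin{proof}
Suppose not. At each $u$, take a maximal family of heavy edges whose sets $\pi_e(A_{w(e)})$ are pairwise disjoint, and let $A_u$ be the union of these sets. Then $\card{A_u}<N\tau$, and $A_u$ meets $\pi_e(A_{w(e)})$ for every heavy edge $e$ at $u$.

Independently, label each heavy $w$ uniformly from $A_w$, and each $u$ with $A_u\neq\emptyset$ uniformly from $A_u$. Label the other vertices arbitrarily. Every heavy edge is satisfied with probability at least $1/(N\tau^2)$. So some labeling satisfies a fraction at least $\eta/(2N\tau^2)>\zeta$ of the edges, a contradiction.
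\end{proof}

Fix such a vertex $u$ and such edges $e_1,\ldots,e_N$. We write $\pi_i$, $\F_i$, $A_i$ and $B_i$ for the objects attached to $e_i$ and $w(e_i)$.

It now suffices to build a safe array at $u$ in which every entry has the form $(e_i,X)$ with $X\in\F_i$. Indeed, each such $X$ contains a set $X(\omega)$ with $(w(e_i),\omega)\in S$. Replacing $X$ by this subset can only remove marks, so the array stays safe. The corresponding test lies inside $S$.

Both cases use the following random \textit{pattern}. Take a grid with $4j$ rows and $2j-1$ columns, which has $N$ cells. Leave one uniformly random row empty, and select a uniformly random set of $j$ cells in each other row. A given cell is selected with probability
\begin{equation}\label{eq:pattern}
\Big(1-\frac1{4j}\Big)\frac{j}{2j-1}=\beta.
\end{equation}

\subsection{Arbitrary maps}

\begin{proof}[Proof of the first case of Theorem~\ref{th:tests}]
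We use only the edges $e_1,\ldots,e_j$. Fix $i\le j$ and draw an independent pattern for each label in $[R]$. For the cell in row $a$ and column $r$, let $X_{i,a,r}$ consist of $B_i$ and of all labels whose pattern selects this cell. By~\eqref{eq:pattern} and Lemma~\ref{le:core} with $Z=\emptyset$, each of these $N$ sets lies outside $\F_i$ with probability less than $1/N$. Fix an outcome in which all of them lie in $\F_i$. Do this for every $i\le j$.

The array has one block for each $(a_1,\ldots,a_j)\in[4j]^j$. This block consists of the entries
$$(e_i,X_{i,a_i,r}),\qquad i\in[j],\quad r\in[2j-1].$$
There are $D=(4j)^j$ blocks of $n=j(2j-1)$ entries, as required.

Consider a local labeling $(\ell,\lambda)$. Call $i$ \textit{exceptional} if $\lambda(e_i)$ is defined and belongs to $B_i$. This implies $\ell\in\pi_i(A_i)$, so at most one index is exceptional. An exceptional index contributes at most $2j-1$ marks to a block.

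Let $i$ be any other index. If $\lambda(e_i)$ is undefined, then $i$ contributes no mark. Otherwise its marks follow the pattern drawn for the label $\lambda(e_i)$. In either case, it contributes at most $j$ marks for every choice of $a_i$, and no mark for some choice $a_i^0$.

Hence every block has at most $(j-1)j+2j-1=h$ marks. A block with $a_i=a_i^0$ for all nonexceptional $i$ has at most $2j-1=h-s$ marks. So the array is safe, and $S$ contains a test. Together with Lemma~\ref{le:complete}, this proves the first case.
\end{proof}

\subsection{Bijective maps}

When the maps are bijections, we can use a different edge for each entry and share the patterns between the edges. This avoids the loss caused by the exceptional index.

\begin{proof}[Proof of the second case of Theorem~\ref{th:tests}]
Here $j=h$, so the grid has $D$ rows of $n$ cells. Identify the indices $1,\ldots,N$ with its cells, and the blocks with its rows. Draw an independent pattern for each label $\ell\in[R]$. For each cell $i$, put
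\begin{align*}
Y_i&=\pi_i^{-1}\big(\set{\ell:\text{the pattern of $\ell$ selects cell $i$}}\big),\\
Z_i&=\pi_i^{-1}\Big(\bigcup_{i'\neq i}\pi_{i'}(B_{i'})\Big),\\
X_i&=(Y_i\cup B_i)\setminus Z_i.
\end{align*}
Since $\pi_i$ is a bijection, $Y_i$ has law $\mu_\beta$ and $\card{Z_i}\le Nb$. By Lemma~\ref{le:disjoint}, the set $Z_i$ is disjoint from $A_i$. Lemma~\ref{le:core} therefore gives $\Pr[X_i\notin\F_i]<1/N$. Fix an outcome with $X_i\in\F_i$ for all $i$, and place the entry $(e_i,X_i)$ in cell $i$.

Consider a local labeling $(\ell,\lambda)$. It can mark cell $i$ only if $\pi_i^{-1}(\ell)\in X_i$.

Suppose first that $\ell\in\pi_{i'}(B_{i'})$ for some $i'$. Then $\pi_i^{-1}(\ell)\in Z_i$ for all $i\neq i'$, so at most one cell is marked. This is admissible, because $h\ge1$, $D\ge2$ and $s\le h$.

Otherwise, $\pi_i^{-1}(\ell)\notin B_i$ for all $i$, so every marked cell is selected by the pattern of $\ell$. Each row then has at most $h$ marks and one row has none, which is again admissible.

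So the array is safe, and $S$ contains a test. Together with Lemma~\ref{le:complete}, this proves the second case.
\end{proof}

\section{Conclusion and perspectives}

With period-dependent throughput limits, fleet sizing for reconfigurable resources has approximation threshold $3$, unless $\PNP$. Our algorithm loses a factor $2$ to guarantee the demands and fewer than $P$ resources to balance the periods. The lower bounds show that both losses occur on the same instances. Under the UGC, they match the guarantee $2H^*+P-1$ exactly whenever $P$ divides $H^*$.

Three questions are left open. First, the reduction uses finite limits, and the periods open to a job type form an arbitrary set. It gives no lower bound for the original \Mbot\ problem, and a better ratio may be possible when each type has a time window with a constant limit inside it.

Second, suppose that the capacities depend on the period but there are no limits. Theorem~\ref{th:main} still gives ratio $3$. Deciding whether $H^*=1$ contains \textsc{Partition}, already for $K=2$ and $P=1$, so ratios below $2$ are NP-hard to achieve. We do not know the threshold of this variant.

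Third, our algorithm relies on the ellipsoid method. A combinatorial algorithm with the same guarantee would be more useful in practice.

\begin{thebibliography}{99}

\bibitem{ALMSS98}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
\emph{J. ACM}, 45, 1998.

\bibitem{AS98}
S.~Arora and S.~Safra.
Probabilistic checking of proofs: a new characterization of NP.
\emph{J. ACM}, 45, 1998.

\bibitem{AGH17}
P.~Austrin, V.~Guruswami, and J.~H{\aa}stad.
$(2+\varepsilon)$-Sat is NP-hard.
\emph{SIAM J. Comput.}, 46, 2017.

\bibitem{BK10}
N.~Bansal and S.~Khot.
Inapproximability of hypergraph vertex cover and applications to scheduling problems.
In \emph{Proc. ICALP}, 2010.

\bibitem{BS06}
N.~Bansal and M.~Sviridenko.
The Santa Claus problem.
In \emph{Proc. STOC}, 2006.

\bibitem{BCGQ24}
P.~Berg\'e, M.~Chaikovskaia, J.-P. Gayon, and A.~Quilliot.
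Approximation algorithms for job scheduling with reconfigurable resources.
arXiv:2401.00419, 2024.

\bibitem{BD05}
I.~Bez\'akov\'a and V.~Dani.
Allocating indivisible goods.
\emph{SIGecom Exchanges}, 5, 2005.

\bibitem{BCKM13}
E.~Budish, Y.-K. Che, F.~Kojima, and P.~Milgrom.
Designing random allocation mechanisms: theory and applications.
\emph{American Economic Review}, 103, 2013.

\bibitem{CFLP00}
R.~D. Carr, L.~K. Fleischer, V.~J. Leung, and C.~A. Phillips.
Strengthening integrality gaps for capacitated network design and covering problems.
In \emph{Proc. SODA}, 2000.

\bibitem{CRST23}
M.~Casey, R.~Rajaraman, D.~Stalfa, and C.~Tan.
Scheduling splittable jobs on configurable machines.
arXiv:2312.05416, 2023.

\bibitem{CGM22}
M.~Chaikovskaia, J.-P. Gayon, and M.~Marjollet.
Sizing of a fleet of cooperative and reconfigurable robots for the transport of heterogeneous loads.
In \emph{Proc. IEEE CASE}, 2022.

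\bibitem{Correa15}
J.~Correa, A.~Marchetti-Spaccamela, J.~Matuschke, L.~Stougie, O.~Svensson, V.~Verdugo, and J.~Verschae.
Strong LP formulations for scheduling splittable jobs on unrelated machines.
\emph{Math. Program.}, 154, 2015.

\bibitem{DGKR05}
I.~Dinur, V.~Guruswami, S.~Khot, and O.~Regev.
A new multilayered PCP and the hardness of hypergraph vertex cover.
\emph{SIAM J. Comput.}, 34, 2005.

\bibitem{DS05}
I.~Dinur and S.~Safra.
On the hardness of approximating minimum vertex cover.
\emph{Ann. of Math.}, 162, 2005.

\bibitem{Fei98}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
\emph{J. ACM}, 45, 1998.

\bibitem{Fri98}
E.~Friedgut.
Boolean functions with low average sensitivity depend on few coordinates.
\emph{Combinatorica}, 18, 1998.

\bibitem{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

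\bibitem{GL18}
V.~Guruswami and E.~Lee.
Strong inapproximability results on balanced rainbow-colorable hypergraphs.
\emph{Combinatorica}, 38, 2018.

\bibitem{HS87}
D.~S. Hochbaum and D.~B. Shmoys.
Using dual approximation algorithms for scheduling problems: theoretical and practical results.
\emph{J. ACM}, 34, 1987.

\bibitem{Kho02}
S.~Khot.
On the power of unique 2-prover 1-round games.
In \emph{Proc. STOC}, 2002.

\bibitem{KR08}
S.~Khot and O.~Regev.
Vertex cover might be hard to approximate to within $2-\varepsilon$.
\emph{J. Comput. System Sci.}, 74, 2008.

\bibitem{KMTV09}
A.~Kumar, R.~Manokaran, M.~Tulsiani, and N.~K. Vishnoi.
On the optimality of a class of LP-based algorithms.
arXiv:0912.1776, 2009.

\bibitem{LST90}
J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos.
Approximation algorithms for scheduling unrelated parallel machines.
\emph{Math. Program.}, 46, 1990.

\bibitem{OD14}
R.~O'Donnell.
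\emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem{OAI26}
OpenAI.
The Unique Games Theorem.
Preprint, \url{https://github.com/openai/math}, 2026.

\bibitem{Raz98}
R.~Raz.
A parallel repetition theorem.
\emph{SIAM J. Comput.}, 27, 1998.

\bibitem{Sch03}
A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\bibitem{ST93}
D.~B. Shmoys and \'E.~Tardos.
An approximation algorithm for the generalized assignment problem.
\emph{Math. Program.}, 62, 1993.

\end{thebibliography}

\end{document}
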